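# Belief Propagation: One Fixed Point or Many – Do the Bethe Partition Functions Add Up?

Claude

*Autonomous unpublished manuscript*

## Abstract

In an attractive binary pairwise model, each fixed point of belief propagation gives a lower bound on the partition function. We ask whether these bounds may be added, as the usual combination of fixed points presumes. The plain sum can overshoot exponentially. We prove that it becomes a lower bound, on every graph and for all attractive couplings and local fields, once each term is divided by an explicit count of the fixed points near it. The same holds for every unnormalized marginal, and well-separated fixed points of bounded-degree models with equal couplings need no correction. The proof rounds any pseudomarginal to a true distribution with the same singleton marginals and no larger free energy. This rounding also gives the Bethe lower bound at fixed magnetization on every regular graph below the Kesten–Stigum threshold, extending a bound for random regular graphs.

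## 1 INTRODUCTION

Belief propagation (BP) approximates the marginals and the partition function of a graphical model. With loops and strong couplings it has several fixed points, each proposing a different answer. A common remedy is to average them, using their Bethe partition functions as weights.

Knoll and Pernkopf (2019) apply this remedy to patch potential models, which are attractive models with piecewise constant local fields. They adopt the weighted average as a postulate from the theory of replica symmetry breaking. They also use the theorem of Ruozzi (2012) that each individual weight is at most the true partition function. Side by side, these two statements suggest a question that seems not to have been studied: *is the sum of the weights still a lower bound, and is the weighted sum of the marginals one too?*

We show that (i) the answer is negative in general, even for stable fixed points; (ii) it is positive for every attractive model if nearby fixed points share their weight according to a Gaussian kernel; (iii) for patch potential models on grids, logarithmic separation makes this sharing unnecessary. One half of the postulate thus becomes a theorem about finite graphs, with no assumption of randomness, large girth, or stability.

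Our main tool is an efficient sampler that attains the Bethe value of any pseudomarginal and reproduces its singleton marginals. It also shows which configurations carry that value.

Sec. 2 fixes the notation, and Sec. 3 introduces the scale on which we compare fixed points. Sec. 4 reviews earlier work and gives the counterexample. Sec. 5 states the results, and Sec. 6 concludes.

## 2 BACKGROUND

### 2.1 ATTRACTIVE MODELS

Let $\mathcal G=(V,E)$ be a simple graph with $N$ nodes, and let $\partial i$ be the set of neighbors of $i$. For $x\in\{0,1\}^V$ put $\sigma_i=2x_i-1$ and

$$w(x)=\exp\Big(\sum_{ab\in E}J_{ab}\sigma_a\sigma_b+\sum_{i}\theta_i\sigma_i\Big),\qquad Z=\sum_x w(x).$$

All couplings $J_{ab}$ are positive, and the fields $\theta_i$ are arbitrary. We write $P_i(s)$ for the probability that $x_i=s$ under $w/Z$.

A number $q_i\in[0,1]$ also stands for the distribution with $q_i(1)=q_i$ and $q_i(0)=1-q_i$. Entropy is denoted by $H$, relative entropy by $D$, and the Euclidean norm by $\|\cdot\|$.

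### 2.2 BELIEF PROPAGATION

A fixed point of BP is a real solution of

$$h_{a\to b}=\operatorname{atanh}\Big(\tanh J_{ab}\,\tanh\Big(\theta_a+\sum_{v\in\partial a\setminus b}h_{v\to a}\Big)\Big). \tag{1}$$

It satisfies $|h_{a\to b}|\le J_{ab}$. Its singleton marginals are given by $2q_i-1=\tanh(\theta_i+\sum_{a\in\partial i}h_{a\to i})$.

### 2.3 BETHE APPROXIMATION

We call any $q\in[0,1]^V$ a pseudomarginal. Following Welling and Teh (2001), we optimize out the pairwise marginals and write the negative Bethe free energy as

$$f(q)=\sum_i\big[\theta_i(2q_i-1)+(1-|\partial i|)H(q_i)\big]+\sum_{ab\in E}\max_\tau\big[J_{ab}\mathbb E_\tau\sigma_a\sigma_b+H(\tau)\big].$$

Here $\tau$ ranges over the couplings of $q_a$ and $q_b$. The Bethe partition function is $Z_B(q)=e^{f(q)}$.

The function $f$ is continuous on the cube, smooth in its interior, and equal to $\log w$ at its corners. For interior $q$, the maximizer on each edge is unique and has the form

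$$\tau_{ab}\propto\exp(J_{ab}\sigma_a\sigma_b+\alpha\sigma_a+\alpha'\sigma_b). \tag{2}$$

Fixed points of BP correspond to interior points with $\nabla f(q)=0$ (Yedidia et al., 2005). At such a point, $\alpha=\theta_a+\sum_{v\in\partial a\setminus b}h_{v\to a}$, and likewise for $\alpha'$.

Clamping $x_i=s$ gives an attractive model on $\mathcal G-i$ with shifted fields. If we keep the constant factor in its weights, its partition function is $ZP_i(s)$, and its Bethe function is the restriction of $f$ to the face $q_i=s$.

## 3 MODEL SPECIFICATIONS

One variable may drag many others along, so a large Euclidean distance need not make two fixed points different. The following quantity accounts for this.

**Definition 1 (Influence Volume).** *Let $K_{ij}$ be the largest value of $\prod_e\tanh J_e$ over paths from $i$ to $j$, with $K_{ii}=1$, and with $K_{ij}=0$ if there is no path. The influence volume is $\kappa=\max_i\sum_jK_{ij}$.*

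The matrix $K$ is symmetric with entries in $[0,1]$. Hence its operator norm is at most $\kappa$, and $\sum_jK_{ij}^2\le\kappa$. Clamping increases no entry of $K$.

Suppose that the degrees are at most $\Delta\ge3$ and that $\tanh J_e\le(\Delta-1)^{-\gamma}$ with $0<\gamma<1$. Bounded couplings always admit such a $\gamma$. Then

$$\kappa=O_{\Delta,\gamma}(N^{1-\gamma}). \tag{3}$$

Indeed, at most $\frac32(\Delta-1)^k$ nodes lie at distance $k$ from $i$. Sum these contributions up to distance $\log_{\Delta-1}N$, and bound each remaining entry by $N^{-\gamma}$.

**Example 1 (Patch Potential Model; Knoll and Pernkopf, 2019).** *A two-dimensional grid has equal couplings $J$ and is divided into $T$ connected patches. On each patch the field is constant, with value $\theta$ or $-\theta$. Whatever the size of the grid,*

$$\kappa\le\Big(\sum_{k\in\mathbb Z}(\tanh J)^{|k|}\Big)^2=e^{4J}.$$

## 4 FIXED POINT BEHAVIOR

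### 4.1 COMBINATION OF FIXED POINTS

Let $q^1,\dots,q^M$ be fixed points, and put $Z_B^m=Z_B(q^m)$. In unnormalized form, the postulate reads

$$ZP_i(s)=\sum_mZ_B^m\,q_i^m(s) \tag{4}$$

(see Mézard and Montanari, 2009, Ch. 19; Knoll and Pernkopf, 2019, Eq. 15). For random factor graphs, Coja-Oghlan and Perkins (2019) prove that the Gibbs measure decomposes asymptotically into states described by approximate fixed points. For a fixed graph, Watanabe (2026) gives conditions under which $Z$ is generically a rational function of the Bethe values at all complex fixed points. Neither result compares the two sides of (4) for a given model.

### 4.2 ACCURACY OF A SINGLE FIXED POINT

Sudderth et al. (2007) conjectured that $Z_B^m\le Z$ for attractive models and proved a special case. Ruozzi (2012) proved $\max_qZ_B(q)\le Z$ using graph covers. Weller and Jebara (2014) gave a second proof by clamping. They showed that the maximum of $f$ at prescribed $q_i$, minus $H(q_i)$, is convex in $q_i$. Watanabe (2026) decomposes the gap $\log Z-f(q)$ into nonnegative terms by deleting edges.

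These bounds treat one pseudomarginal at a time. Adding them gives only $\sum_mZ_B^m\le MZ$, because they do not say whether different fixed points account for different configurations.

### 4.3 OVERCOUNTING

**Example 2.** *Take the complete graph on four nodes, with zero fields and $t=\tanh J=0.55$.*

Equation (1) has two nonzero constant solutions, $\tanh h=\pm u$ with $u^2=2t-1$. Both are stable, since the Jacobian of the update is nonnegative with row sums $(1-t)/t<1$.

In the message form of the Bethe partition function (Mézard and Montanari, 2009, Ch. 14), each node contributes a factor $2(1+3u^2)\cosh^3J$, and each edge a divisor $(1+u^2/t)\cosh J$. The expansion in even subgraphs gives $Z=16(1+4t^3+3t^4)\cosh^6J$. Therefore

$$\frac{Z_B^++Z_B^-}{Z}=\frac{2(1+3u^2)^4}{(1+u^2/t)^6\,(1+4t^3+3t^4)}>1.08.$$

The violation persists under small fields. Two variations show what a positive result must take into account.

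*The number of fixed points matters.* With $k$ disjoint copies, the sum over $2^k$ stable fixed points exceeds $1.08^kZ$. By the Gilbert–Varshamov bound, at least $2^{0.919k}$ of them differ pairwise on at least $k/100$ copies. Their squared distances are of order $N$, and their sum still exceeds $1.02^kZ$.

*The influence volume matters.* Attach $L$ leaves to one node, with coupling $J$ and zero field. The ratio above is unchanged, while $\|q^+-q^-\|^2$ and $\kappa$ both grow linearly in $L$. A squared distance of order $\kappa$ therefore does not prevent overcounting.

## 5 THEORETICAL ANALYSIS

We first attach a true distribution to each pseudomarginal and then bound how much these distributions overlap. All proofs are in the appendix.

### 5.1 STRONGEST PATHS

For $q\in(0,1)^V$, define the transmission along a directed edge by

$$r_{a\to b}=\tau_{ab}(x_b=1\mid x_a=1)-\tau_{ab}(x_b=1\mid x_a=0).$$

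By (2), this equals $\frac12[\tanh(\alpha'+J_{ab})-\tanh(\alpha'-J_{ab})]$ and lies in $(0,\tanh J_{ab}]$.

Fix a node $i$. Let $c_u$ be the largest product of transmissions along a path from $i$ to $u$, with $c_i=1$, and with $c_u=0$ if there is no path. Thus $0\le c_u\le K_{iu}$. For $s\in\{0,1\}$, set

$$q^{i,s}=q+(s-q_i)\,c. \tag{5}$$

Each node reacts to the clamping as though its strongest path were its only connection to $i$.

**Theorem 1 (Clamping).** *The vector $q^{i,s}$ has $i$-th coordinate $s$ and all other coordinates in $(0,1)$. Moreover,*

$$f(q^{i,s})\ge f(q)+(s-q_i)\,\nabla f(q)\cdot c+\log q_i(s). \tag{6}$$

Averaging (6) over $s$ recovers the result of Weller and Jebara (2014) that clamping cannot lower the Bethe estimate. The new feature is that (5) involves no re-optimization. It moves node $u$ by at most $K_{iu}$, so one step cannot carry $q$ to a distant fixed point.

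### 5.2 ROUNDING

**Definition 2 (Rounding).** *Fix $q\in(0,1)^V$ and an order $\pi$ of the nodes. For the first node $i$, draw $x_i$ from $q_i$ and replace $q$ by $q^{i,x_i}$. Continue in the clamped model, recomputing the transmissions at every step. Let $\nu_q^\pi$ be the law of the resulting configuration.*

This resembles BP-guided decimation (Montanari et al., 2007), but no messages are iterated. One sample costs $N$ shortest-path computations with edge lengths $-\log r_{a\to b}$.

**Theorem 2 (Realization).** *For every $q\in(0,1)^V$ and every $\pi$, the distribution $\nu=\nu_q^\pi$ satisfies:*

1. $\mathbb E_\nu x=q$;
2. $\mathbb E_\nu\log w(x)+H(\nu)\ge f(q)$;
3. $\mathbb E_\nu e^{\lambda\cdot(x-q)}\le e^{\kappa^2\|\lambda\|^2/8}$ *for all* $\lambda\in\mathbb R^V$.

The second property alone implies Ruozzi's bound for pairwise models. To add such bounds, we need the distributions to be nearly disjoint. For a uniformly random order $\pi$, define the overlap

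$$B(q,p)=\mathbb E_\pi\sum_x\sqrt{\nu_q^\pi(x)\,\nu_p^\pi(x)}.$$

**Theorem 3 (Overlap).** *For all $q,p\in(0,1)^V$,*

$$B(q,p)\le\exp\Big(-\frac{\|q-p\|^2}{6\kappa}\Big).$$

The random order is what gives the scale $\kappa$ here, where Thm. 2 would give $\kappa^2$.

### 5.3 THE SUM RULE

For $q^1,\dots,q^M\in(0,1)^V$, put $d_{mk}=\|q^m-q^k\|/\sqrt\kappa$ and define the *multiplicities*

$$n_m=\sum_{k=1}^Me^{-d_{mk}^2/6},\qquad n_m'=\sum_{k=1}^Me^{-\max(d_{mk}-1,\,0)^2/6}.$$

Both are soft counts of the pseudomarginals near $q^m$, including $q^m$ itself.

**Theorem 4 (Sum Rule).** *In every attractive model, and for all $q^1,\dots,q^M\in(0,1)^V$,*

$$\sum_m\frac{Z_B(q^m)}{n_m}\le Z. \tag{7}$$

*If the $q^m$ are fixed points of BP, stable or not, then for every node $i$ and state $s$,*

$$\sum_m\frac{Z_B^m}{n_m'}\,q_i^m(s)\le ZP_i(s). \tag{8}$$

For $M=1$, inequality (7) is Ruozzi's bound. For $M$ distant fixed points of equal value, it improves that bound by a factor approaching $M$. The family need not contain all fixed points. By Sec. 4.3, the scale $\kappa$ cannot be replaced by $o(\kappa)$.

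The proof mixes the distributions of Thm. 2. Mixtures were used to improve mean-field bounds by Jaakkola and Jordan (1998), and our entropy estimate is a weighted variant of the pairwise bounds of Kolchinsky and Tracey (2017).

**Corollary 4.1 (Marginal Accuracy).** *For fixed points $q^1,\dots,q^M$, let $S=\sum_mZ_B^m/n_m'$. Then for every node $i$,*

$$\Big|P_i(1)-\frac1S\sum_m\frac{Z_B^m}{n_m'}\,q_i^m\Big|\le1-\frac SZ.$$

Knoll and Pernkopf (2019) observe that the fixed point with the best partition function need not have the best marginals. Cor. 4.1 limits this effect: if a family of fixed points accounts for nearly all of $Z$, its combined marginals are accurate at every node. For the global optimum alone, this also follows from the convexity theorem of Weller and Jebara (2014).

### 5.4 SEPARATED FIXED POINTS

Loops make (6) strict. For well-separated fixed points, this gain outweighs the remaining overlap.

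**Theorem 5 (Plain Sum).** *For all $\Delta$, $J>0$ and $\theta\ge0$ there is a constant $C$ with the following property. Consider a model with $N\ge2$ nodes, degrees at most $\Delta$, equal couplings $J$, and $|\theta_i|\le\theta$. If fixed points $q^1,\dots,q^M$ satisfy $n_m'\le1+N^{-C}$ for all $m$, then*

$$\sum_mZ_B^m\,q_i^m(s)\le ZP_i(s)\quad\text{for all }i,s,\qquad\text{and}\qquad\sum_mZ_B^m\le Z. \tag{9}$$

*The inequalities are strict if $M\ge2$.*

The hypothesis holds whenever $d_{mk}\ge1+\sqrt{6\log(MN^C)}$ for all $m\ne k$. By (3), for large $N$ this covers up to $\exp(\Omega(N^\gamma))$ fixed points whose mean squared differences are bounded below, at any fixed coupling strength. By Sec. 4.3, the dependence on $\log M$ is necessary.

**Corollary 5.1 (Example 1).** *Suppose that fixed points of a patch potential model are labeled by distinct sets $A_m$ of flipped patches, and that $\|q^m-q^k\|^2\ge L\,|A_m\triangle A_k|$. There is $C'=C'(J,\theta)$ such that (9) holds whenever $N\ge2$ and $L\ge C'\log N$, for any number of patches.*

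### 5.5 FIXED MAGNETIZATION

The rounding also locates the weight that a pseudomarginal represents. Partition $V$ into nonempty sets $V_1,\dots,V_T$. Let $Z(\mathbf k)$ be the total weight of the configurations with exactly $k_l$ ones in each $V_l$, and put $\Lambda=2\max_i(|\theta_i|+\sum_{j\in\partial i}J_{ij})$.

**Theorem 6 (Localization).** *Let $q\in(0,1)^V$, and let $k_l$ be an integer nearest to $\sum_{i\in V_l}q_i$. Then*

$$\log Z(\mathbf k)\ge f(q)-1-(\Lambda+\log N)\,\kappa\sqrt{TN}.$$

This applies to suboptimal and unstable fixed points as well. By contrast, Ruozzi's bound with shifted fields controls only the concave envelope of $\log Z(\mathbf k)$.

On a $\Delta$-regular graph with equal couplings and zero fields, the function $\varphi(p)=f(p,\dots,p)/N$ does not depend on the graph.

**Corollary 6.1 (Regular Graphs).** *Let $\Delta\ge3$ and $(\Delta-1)\tanh^2J<1$. There is $\eta>0$ such that, uniformly over all $\Delta$-regular graphs and all $0<k<N$,*

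$$\tfrac1N\log Z(k)\ge\varphi(k/N)-O(N^{-\eta}).$$

This is the range below the Kesten–Stigum threshold. In the same range, Gheissari et al. (2025, Thm. 1.1) prove that $\frac1N\log Z(k)=\varphi(k/N)+o(1)$ with high probability for a *random* regular graph. Their upper bound is Markov's inequality, and their lower bound uses a planted model and a second moment argument. Cor. 6.1 extends the lower bound to every regular graph. Random regular graphs therefore minimize $\frac1N\log Z(k)$ asymptotically, at every magnetization.

Some restriction on $J$ is necessary. If every bisection cuts at least $\beta N$ edges, then $Z(N/2)\le2^Ne^{J|E|-2J\beta N}$. For large $J$, this is exponentially smaller than $e^{N\varphi(1/2)}=2^N(\cosh J)^{|E|}$.

## 6 CONCLUSION

The Bethe partition functions of an attractive model add up to a lower bound once their overlap is taken into account. Specifically, (i) every pseudomarginal is realized by an explicit distribution; (ii) the overlap of two such distributions decays exponentially in their squared distance divided by $\kappa$; (iii) the weighted fixed points consequently bound the partition function and all unnormalized marginals from below.

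These results are one-sided. Many short loops can make $Z$ exponentially larger than the sum, and Cor. 4.1 then says little. We have not optimized the constants, so the multiplicities can be substantial on small grids. We do not know whether the dependence on $N$ can be removed from Thm. 5.

## APPENDIX

We use three standard inequalities.

- *Gibbs:* $\log\sum_xW(x)\ge\mathbb E_\mu\log W+H(\mu)$ for every positive $W$ and every distribution $\mu$.
- *Hoeffding:* $\mathbb Ee^Y\le e^{\mathbb EY+\ell^2/8}$ if $Y$ lies in an interval of length $\ell$.
- *Pinsker:* $D(p\|q)\ge2(p-q)^2$ for $p,q\in[0,1]$.

### A.1 PROOF OF THEOREM 1

**Expansion around $q$.** We use a form of the reparameterization of Wainwright et al. (2003). For $q'=q+\delta\in(0,1)^V$, let

$$D_a=D(q_a'\|q_a),\qquad D_{ab}=\min_{\tau'}D(\tau'\|\tau_{ab}),\qquad \Gamma_{ab}=D_a+D_b-D_{ab},$$

where $\tau'$ ranges over the couplings of $q_a'$ and $q_b'$.

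By (2), $J_{ab}\mathbb E_{\tau'}\sigma_a\sigma_b+H(\tau')$ equals $-D(\tau'\|\tau_{ab})$ plus an affine function of $q'$. Likewise, $H(q_a')$ equals $-D_a$ plus an affine function. The divergences and their gradients vanish at $q'=q$, which identifies the affine part. Hence

$$f(q')=f(q)+\nabla f(q)\cdot\delta-\sum_aD_a+\sum_{ab\in E}\Gamma_{ab}. \tag{10}$$

**One edge.** Suppose that $\delta_a\delta_b\ge0$, $|\delta_b|\ge r_{a\to b}|\delta_a|$ and $|\delta_a|\ge r_{b\to a}|\delta_b|$. We claim that

$$\Gamma_{ab}\ge D(q_a+r_{b\to a}\delta_b\,\|\,q_a). \tag{11}$$

Exchanging the states $0$ and $1$ preserves the transmissions, so we may assume $\delta_a,\delta_b\ge0$. Write $\tau=\tau_{ab}$. By Legendre duality, the optimal coupling is $\tau'\propto\tau\,e^{\lambda_ax_a+\lambda_bx_b}$, and $\partial D_{ab}/\partial q_a'=\lambda_a$. We have

$$\delta_b-r_{a\to b}\delta_a=\sum_yq_a'(y)\big[\tau'(x_b=1\mid x_a=y)-\tau(x_b=1\mid x_a=y)\big].$$

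Each bracket has the sign of $\lambda_b$. So $\lambda_b$ has the sign of $\delta_b-r_{a\to b}\delta_a$, and symmetrically $\lambda_a$ has the sign of $\delta_a-r_{b\to a}\delta_b$. Computing the odds of $x_a$ under $\tau'$ gives

$$\frac{\partial\Gamma_{ab}}{\partial q_a'}=\log\frac{q_a'(1-q_a)}{q_a(1-q_a')}-\lambda_a=\log\frac{\mathbb E_\tau[e^{\lambda_bx_b}\mid x_a=1]}{\mathbb E_\tau[e^{\lambda_bx_b}\mid x_a=0]}.$$

Since $r_{a\to b}>0$, this derivative is nonnegative when $\lambda_b\ge0$.

Now keep $\delta_b$ fixed and lower $\delta_a$ to $r_{b\to a}\delta_b$. The inequality $\delta_b\ge r_{a\to b}\delta_a$ persists, so $\lambda_b\ge0$ throughout and $\Gamma_{ab}$ does not increase. At the endpoint $\lambda_a=0$, so $\tau'$ and $\tau$ have the same law of $x_a$ given $x_b$. There the chain rule gives $D_{ab}=D_b$, and $\Gamma_{ab}$ equals the right side of (11). This proves the claim.

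**The tree of strongest paths.** By maximality, $c_b\ge r_{a\to b}c_a$ on every directed edge. Each $u\ne i$ in the component of $i$ has a neighbor $v$ with $c_u=r_{v\to u}c_v<c_v$. Choose one as its parent. The parent edges form a spanning tree of that component.

Let $q'=q+zc$ with $z\in[-q_i,1-q_i]$. If $v$ is the parent of $u$, then

$$q_u'=\sum_yq_v'(y)\,\tau_{uv}(x_u=1\mid x_v=y). \tag{12}$$

Induction along the tree shows that $q_u'\in(0,1)$. Nodes in other components do not move.

For $z$ in the open interval, (11) applies to every edge. On the edge from $u$ to its parent, it gives $\Gamma_{uv}\ge D_u$. These terms cancel every $D_u$ with $u\ne i$ in (10). On the other edges, oriented arbitrarily, we combine (11) with Pinsker's inequality.

Finally, let $z\to s-q_i$, so that $D_i\to-\log q_i(s)$. By continuity of $f$,

$$f(q^{i,s})\ge f(q)+(s-q_i)\nabla f(q)\cdot c+\log q_i(s)+2(s-q_i)^2\sum_{ab\notin\text{tree}}(r_{b\to a}c_b)^2. \tag{13}$$

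Dropping the last term gives (6). ∎

### A.2 PROOF OF THEOREM 2

Since $\sum_sq_i(s)(s-q_i)=0$, the successive pseudomarginals form a martingale that starts at $q$ and ends at $x$. This gives the first property.

For the second, use induction on $N$, the empty model being trivial. The chain rule for entropy, the induction hypothesis in the two clamped models, and (6) give

$$\mathbb E_\nu\log w+H(\nu)\ge H(q_i)+\sum_sq_i(s)f(q^{i,s})\ge f(q). \tag{14}$$

For the third, let $|\lambda|$ be the vector of absolute values. The increment of $\lambda\cdot q$ when $i$ is clamped is conditionally centered, and lies in an interval of length $|\lambda\cdot c|\le(K|\lambda|)_i$. Apply Hoeffding's inequality at each step, and use $\|K|\lambda|\|\le\kappa\|\lambda\|$. ∎

### A.3 PROOF OF THEOREM 3

We use induction on $N$, with $\kappa$ held at its value in the original model. This is allowed because clamping increases no entry of $K$. For the empty model, $B=1$.

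Let $\delta=q-p$. Conditioning on the first node of $\pi$ gives

$$B(q,p)=\frac1N\sum_i\sum_s\sqrt{q_i(s)p_i(s)}\;B(q^{i,s},p^{i,s}).$$

Fix $i$, and let $c,c'$ be the path vectors of $q,p$. Expanding the square yields

$$\frac{\|q^{i,s}-p^{i,s}\|^2}{6\kappa}\ge\frac{\|\delta\|^2}{6\kappa}-Y_i(s),\qquad Y_i(s)=-\frac{(s-q_i)\,\delta\cdot c-(s-p_i)\,\delta\cdot c'}{3\kappa}.$$

By the induction hypothesis, it suffices to prove

$$\sum_i\sum_s\sqrt{q_i(s)p_i(s)}\;e^{Y_i(s)}\le N. \tag{15}$$

Put $y=K|\delta|/(6\kappa)$. Then $0\le y_i\le1/6$ and $\|y\|\le\|\delta\|/6$. Moreover, $|\delta\cdot c|$ and $|\delta\cdot c'|$ are at most $6\kappa y_i$.

Let $\rho_i=\sum_s\sqrt{q_i(s)p_i(s)}$. Cauchy–Schwarz gives $\delta_i^2\le1-\rho_i^2$, so $\rho_i\le1-\delta_i^2/2$. Define the distribution $g_i(s)=\sqrt{q_i(s)p_i(s)}/\rho_i$. Its odds are the geometric mean of the odds of $q_i$ and $p_i$, so $g_i$ lies between them. Consequently,

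$$\mathbb E_{g_i}Y_i\le2y_i\big(|g_i-q_i|+|g_i-p_i|\big)=2y_i|\delta_i|,\qquad|Y_i(1)-Y_i(0)|\le4y_i.$$

By Hoeffding's inequality, the $i$-th term of (15) is at most $\rho_ie^{\xi_i}$, where $\xi_i=2y_i|\delta_i|+2y_i^2$. The bounds on $y$ give

$$0\le\xi_i\le\tfrac7{18},\qquad\sum_i\xi_i\le\tfrac7{18}\|\delta\|^2.$$

Since $e^{7/18}<3/2$, convexity gives $e^{\xi_i}\le1+\frac97\xi_i$. Therefore

$$\sum_i\rho_ie^{\xi_i}\le\sum_i\Big(1-\tfrac12\delta_i^2+\tfrac97\xi_i\Big)\le N.\qquad∎$$

### A.4 PROOFS OF THEOREM 4 AND COROLLARY 4.1

**Partition function.** Let $S_0$ be the left side of (7), and put $\omega_m=Z_B(q^m)/(n_mS_0)$. Draw a label $m$ from $\omega$, an independent uniform order $\pi$, and then $x$ from $\nu_{q^m}^\pi$. Gibbs' inequality for the law of $x$ given $\pi$, followed by Thm. 2, gives

$$\begin{aligned}\log Z&\ge\mathbb E\log w(x)+H(x\mid m,\pi)+H(m)-H(m\mid x,\pi)\\&\ge\sum_m\omega_m\log\frac{Z_B(q^m)}{\omega_m}-H(m\mid x,\pi)\\&=\log S_0+\mathbb E\log n_m-H(m\mid x,\pi).\end{aligned} \tag{16}$$

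Let $\hat\omega$ be the conditional law of the label given $(x,\pi)$. Two applications of Jensen's inequality yield

$$\begin{aligned}H(m\mid x,\pi)-\mathbb E\log n_m&=2\,\mathbb E\log(n_m\hat\omega_m)^{-1/2}\le\mathbb E\log\Big(\sum_k\sqrt{\hat\omega_k/n_k}\Big)^2\\&\le\log\sum_{m,k}\sqrt{\frac{\omega_m\omega_k}{n_mn_k}}\;B(q^m,q^k).\end{aligned}$$

By the arithmetic–geometric mean inequality and the symmetry of $B$, the last sum is at most $\sum_m\frac{\omega_m}{n_m}\sum_kB(q^m,q^k)$. By Thm. 3, this is at most $1$. Hence (16) gives (7).

**Marginals.** Fix $i$ and $s$, and let $p^m=(q^m)^{i,s}$. Since $\nabla f(q^m)=0$, Thm. 1 gives

$$Z_B(p^m)\ge Z_B^m\,q_i^m(s).$$

In coordinate $u$, the displacements $p^m-q^m$ and $p^k-q^k$ have the same sign and size at most $K_{iu}$. Their difference therefore has norm at most $(\sum_uK_{iu}^2)^{1/2}\le\sqrt\kappa$. Thus $\|p^m-p^k\|\ge\sqrt\kappa\,(d_{mk}-1)$.

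The clamped model has influence volume at most $\kappa$, so the multiplicity of $p^m$ in it is at most $n_m'$. Applying (7) to that model proves (8). If the clamped model is empty, then $n_m'=M$ and (8) is immediate.

**Corollary 4.1.** Let $\bar q_i$ be the weighted average in the statement. Inequality (8) for both states gives $S\le Z$ and

$$\tfrac SZ\,\bar q_i\le P_i(1)\le\tfrac SZ\,\bar q_i+1-\tfrac SZ.$$

This interval has length $1-S/Z$ and also contains $\bar q_i$. ∎

### A.5 PROOFS OF THEOREM 5 AND COROLLARY 5.1

For $M=1$, the claim is (8). Let $M\ge2$, fix $i$ and $s$, and put $t=\tanh J$ and $R=\lceil2\log N/\log(1/t)\rceil$. All constants below depend only on $\Delta$, $J$ and $\theta$.

**The graph $\mathcal G-i$ has a cycle of length at most $2R$.** Suppose not. Let $e_{a\to b}$ be the absolute difference between the messages of $q^1$ and $q^2$. The map $h\mapsto\operatorname{atanh}(t\tanh h)$ is $t$-Lipschitz, so (1) gives

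$$e_{a\to b}\le2J,\qquad e_{a\to b}\le t\sum_{v\in\partial a\setminus b}e_{v\to a}.$$

For $u\ne i$, start from $|q_u^1-q_u^2|\le\frac12\sum_{a\in\partial u}e_{a\to u}$. Expand along non-backtracking walks from $u$, stopping at node $i$ or at length $R$. A stopped walk of length $k$ contributes at most $Jt^{k-1}$.

Within $\mathcal G-i$, distinct non-backtracking walks from $u$ of length at most $R$ have distinct endpoints. Hence at most $\Delta$ stopped walks end at $i$, and each has $t^k\le K_{iu}$. At most $N$ other walks remain, and each has $t^R\le N^{-2}$. Therefore

$$|q_u^1-q_u^2|\le\frac Jt\Big(\Delta K_{iu}+\frac1N\Big).$$

It follows that $d_{12}\le C_1:=1+J(\Delta+1)/t$, and so $n_1'\ge1+e^{-C_1^2/6}$. This contradicts the hypothesis once $2^{-C}<e^{-C_1^2/6}$.

**The cycle gives a gain.** Let $p^m=(q^m)^{i,s}$ and $\varepsilon=\frac12(1-\tanh(\theta+\Delta J))$. At a fixed point, all singleton marginals and all conditional probabilities in (12) lie in $[\varepsilon,1-\varepsilon]$. Hence so does $p_u^m$ for every $u\ne i$. By compactness, all transmissions at $p^m$ in the clamped model are at least a constant $r_0\in(0,1)$.

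Fix a node $j$ on the cycle, and round $p^m$ in a uniformly random order. With probability at least $1/N$, node $j$ comes first. Some edge $ab$ of the cycle lies outside the tree of strongest paths from $j$, and following the cycle shows that $r_{b\to a}c_b\ge r_0^{2R}$. The last term of (13) then has expectation at least

$$2p_j^m(1-p_j^m)\,r_0^{4R}\ge\varepsilon r_0^{4R}.$$

Averaged over the order, (14) therefore improves by $g=\varepsilon r_0^{4R}/N$ for every $m$. Since $R=O(\log N)$ and $N\ge2$, we have $g\ge N^{-C_2}$ for a constant $C_2$.

Carrying this gain through (16) in the clamped model gives

$$ZP_i(s)\ge e^g\sum_m\frac{Z_B^m}{n_m'}\,q_i^m(s).$$

For $C\ge C_2$ we have $e^g>1+N^{-C}\ge n_m'$. This proves the first inequality of (9) strictly. Summing over $s$ proves the second. ∎

**Corollary 5.1.** For large $C'$ we have $L\ge4e^{4J}\ge4\kappa$. Then $d_{mk}\ge2$ for $m\ne k$, and so $(d_{mk}-1)^2\ge d_{mk}^2/4$. Summing over all possible labels gives

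$$n_m'\le\big(1+e^{-L/(24\kappa)}\big)^T.$$

Since $T\le N$ and $\kappa\le e^{4J}$, this is at most $1+N^{-C}$ for large $C'$. ∎

### A.6 PROOFS OF THEOREM 6 AND COROLLARY 6.1

Let $\Phi(x)=\sum_l|\sum_{i\in V_l}x_i-k_l|$, and let $\nu=\nu_q^\pi$ for any order $\pi$. Thm. 2 implies $\operatorname{Var}_\nu(\lambda\cdot x)\le\kappa^2\|\lambda\|^2/4$. Hence

$$\mathbb E_\nu\Phi\le\sum_l\Big(\frac\kappa2\sqrt{|V_l|}+\frac12\Big)\le\kappa\sqrt{TN}.$$

Every $x$ can be turned into a configuration $x'$ with counts $\mathbf k$ by flipping exactly $\Phi(x)$ variables. Each flip changes $\log w$ by at most $\Lambda$. Grouping the terms by $x'$, and summing $N^{-|F|}$ over all sets $F$ of flipped variables, gives

$$\sum_xw(x)\,e^{-(\Lambda+\log N)\Phi(x)}\le Z(\mathbf k)\Big(1+\frac1N\Big)^N\le e\,Z(\mathbf k).$$

By Gibbs' inequality and Thm. 2, the logarithm of the left side is at least $f(q)-(\Lambda+\log N)\,\mathbb E_\nu\Phi$. This proves Thm. 6.

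For Cor. 6.1, choose $\gamma\in(\frac12,1)$ with $\tanh J\le(\Delta-1)^{-\gamma}$. Apply Thm. 6 with $T=1$ and $q_i=k/N$. By (3), the error per node is $O(N^{1/2-\gamma}\log N)$. ∎
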